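\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\B}{\hat{B}_p}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\smallskip\noindent{\it Proof.}~}{\hfill$\Box$\par\medskip}

\begin{document}\sloppy

\begin{frontmatter}
\title{Mardia's Kurtosis for Dependent Samples in Fixed and High Dimension: Optimal Rate and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A normality test for a colored process must be calibrated with the time dependence taken into account. For Mardia's kurtosis, ElBouch, Michel and Comon did this in fixed dimension $p$ and for square summable covariances, with closed forms for $p\le2$. We give the asymptotic mean and variance in closed form for every $p$. For short-memory Gaussian processes, we prove that the standardized statistic is within $C/\sqrt N$ of the normal law in total variation, uniformly over $p\le(1-\varepsilon)N$, where $N$ is the sample size. If the closed forms are used to standardize, the bound becomes $C(N^{-1/2}+p^2N^{-3/2})$. Neither term can be improved, so the critical dimension is $N^{3/4}$. For fixed $p$, square summability is relaxed to fourth-power summability, which is necessary and sufficient for $\sqrt N$-convergence to $p(p+2)$.
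\end{abstract}
\end{frontmatter}

\section{Introduction}

Fourth-order statistics are an inexpensive way to detect a departure from Gaussianity. When data come from an array of sensors, two features complicate their use: successive samples are correlated, and the number of sensors need not be small compared with the length of the record.

Let $x(n)\in\RR^p$ be a zero-mean stationary process, with covariance function
\[
S(\tau)=\E\{x(n)x(n-\tau)^T\},\qquad S=S(0)\ \text{invertible}.
\]
The null hypothesis $H_0$ is that the process is Gaussian. It is assumed throughout.
\begin{quote}
\textbf{Problem:} Find the law under $H_0$ of Mardia's kurtosis \cite{Mardia} of $x(1),\dots,x(N)$, with an error bound, and determine how large the dimension and how long the memory may be.
\end{quote}

Tests for i.i.d.\ samples are surveyed in \cite{EH}. For scalar colored processes, the limit law of the kurtosis goes back to Lomnicki \cite{Lom} and Gasser \cite{Gas}. Lobato and Velasco \cite{LV} showed that, for summable covariances, its variance can be estimated without a bandwidth. Scalar tests under long memory are studied in \cite{BG,Bou}; the effect of estimated parameters on the leading Hermite terms was pointed out by Beran and Ghosh \cite{BG}. Chen and Genton \cite{CG} treat dependent multivariate data through one-dimensional projections.

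The closest work is that of ElBouch, Michel and Comon \cite{EMC}, continued in \cite{EMC2,EMC3}. For fixed $p$ and $\sum_\tau\|S(\tau)\|^2<\infty$, they state the asymptotic normality of Mardia's kurtosis and reduce its mean and variance, up to $o(1/N)$, to Gaussian moments of order at most 16. Closed forms are reported for $p\le2$. We know of no earlier rate of convergence for the multivariate colored statistic, nor of a limit theorem for it in growing dimension.

\smallskip
\textbf{Contribution.} We obtain trace formulas for the mean and variance in every dimension, and prove two theorems. Theorem~\ref{th:high} gives the optimal rate $N^{-1/2}$ in total variation, up to dimensions proportional to $N$. It also shows that the formulas calibrate the test for $p=o(N^{3/4})$, a range that cannot be enlarged. The covariance need not factor into a spatial and a temporal part. Theorem~\ref{th:fixed} covers every process allowed in \cite{EMC}, finds the exact memory condition in fixed dimension, and justifies the use of estimated covariances there.

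Our normal approximations rely on Chatterjee's second-order Poincar\'e method \cite{Cha} and on the Malliavin--Stein bounds of Nourdin and Peccati \cite{NP}. Expanding the sample precision matrix is also the starting point of \cite{EMC}, and counting loops in Wick's formula is standard in random matrix theory.

\medskip
Section~\ref{s:stat} states the results and Section~\ref{s:tools} prepares the tools. The mean, the variance and the distribution are treated in Sections~\ref{s:mean}--\ref{s:law}. Fixed dimension is the subject of Section~\ref{s:fixed}. Section~\ref{s:cases} examines particular cases and proves sharpness. The standard Gaussian facts (G1)--(G5) that we use are stated in the appendices.

\section{Mardia's kurtosis and its null distribution}\label{s:stat}

The test variable is
\[
\B=\frac1N\sum_{n=1}^N\big(x(n)^T\hat S^{-1}x(n)\big)^2,\qquad
\hat S=\frac1N\sum_{n=1}^Nx(n)x(n)^T .
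\]
If $\hat S$ is singular we use its pseudo-inverse, so that $0\le\B\le Np$ always. For i.i.d.\ samples and fixed $p$, $\sqrt N(\B-p(p+2))$ tends to $\Nor(0,8p(p+2))$ \cite{Mardia}.

Let $R(\tau)=S^{-1/2}S(\tau)S^{-1/2}$. With $R$ standing for $R(\tau)$, put
\begin{gather*}
\alpha(\tau)=(\tr R)^2+\tr(R^2),\qquad \beta(\tau)=\tr(RR^T),\\
\gamma(\tau)=(\tr RR^T)^2+2\tr\big((RR^T)^2\big),
\end{gather*}
and define
\begin{equation}\label{eq:m}
\boxed{m_N=p(p+2)\Big(1-\frac2N\Big)-\frac4{N^2}\sum_{\tau=1}^{N-1}(N-\tau)\big[\alpha(\tau)+\beta(\tau)\big]}
\end{equation}
\begin{equation}\label{eq:v}
\boxed{v_N=\frac{8p(p+2)}N+\frac{16}{N^2}\sum_{\tau=1}^{N-1}(N-\tau)\,\gamma(\tau)}
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms; note that $\|R(\tau)\|\le1$. The total variation and Wasserstein distances between the law of $X$ and $\Nor(0,1)$ are denoted by $d_{TV}(X)$ and $d_W(X)$.

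\begin{assumption}[Short memory]\label{as}
For some $K\ge1$ and all real $\omega$,
\[
\sum_{\tau\in\mathbb Z}\|R(\tau)\|\le K,\qquad
\sum_{\tau\in\mathbb Z}|\tau|\,\|R(\tau)\|^2\le K,\qquad
\sum_{\tau\in\mathbb Z}R(\tau)e^{-i\tau\omega}\succeq K^{-1}I .
\]
\end{assumption}
For instance, every first-order vector autoregression with $\|R(1)\|\le r<1$ qualifies, with $K$ depending on $r$ only.

\begin{theorem}\label{th:high}
Let Assumption~\ref{as} hold and let $0<\varepsilon<1$. There are $C$ and $N_0$, depending only on $K$ and $\varepsilon$, such that for all $N\ge N_0$ and $1\le p\le(1-\varepsilon)N$:
\begin{enumerate}
\item[(i)] $C^{-1}p^2/N\le\Var\B\le Cp^2/N$, and
$\displaystyle d_{TV}\bigg(\frac{\B-\E\B}{(\Var\B)^{1/2}}\bigg)\le\frac C{\sqrt N}$;
\item[(ii)] $|\E\B-m_N|+|\Var\B-v_N|\le Cp^3/N^2$;
\item[(iii)] $\displaystyle d_{TV}\bigg(\frac{\B-m_N}{\sqrt{v_N}}\bigg)\le C\Big(\frac1{\sqrt N}+\frac{p^2}{N^{3/2}}\Big)$.
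\end{enumerate}
\end{theorem}

For the second theorem, let $\ell_N=\sum_{|\tau|<N}\|R(\tau)\|^2$. Let $\hat m_N$ and $\hat v_N$ be (\ref{eq:m}) and (\ref{eq:v}) computed from $\hat S(\tau)=N^{-1}\sum_{n=\tau+1}^Nx(n)x(n-\tau)^T$, $0\le\tau<N$.

\begin{theorem}\label{th:fixed}
Fix $p$ and an ergodic Gaussian process. Assumption~\ref{as} is not required. Then $\sqrt N(\B-p(p+2))$ is bounded in probability if and only if
\begin{equation}\label{eq:l4}
\sum_{\tau\in\mathbb Z}\|R(\tau)\|^4<\infty .
\end{equation}
Under (\ref{eq:l4}) it tends in law to $\Nor(0,8\sum_{\tau\in\mathbb Z}\gamma(\tau))$. Moreover $\ell_N=o(\sqrt N)$,
\begin{gather*}
\E\B=m_N+O\big((\ell_N/N)^{3/2}\big),\qquad \Var\B=v_N+O\big(\ell_N/N^{3/2}\big),\\
d_W\big((\B-m_N)/\sqrt{v_N}\big)=O\big(\ell_N/\sqrt N\big),
\end{gather*}
and $(\B-\hat m_N)/\sqrt{\hat v_N}$ tends in law to $\Nor(0,1)$.
\end{theorem}

The hypothesis of \cite{EMC} is the case $\ell_N=O(1)$. For fractional Gaussian noise it allows Hurst indices below $3/4$, whereas (\ref{eq:l4}) allows those below $7/8$.

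\section{Probabilistic and combinatorial tools}\label{s:tools}

Four lemmas are needed:\\
\indent -- Lemma~\ref{l:spec} controls the sample covariance and its inverse.\\
\indent -- Lemma~\ref{l:fluct} expands the sample Mahalanobis distances.\\
\indent -- Lemma~\ref{l:edge} bounds the effect of the two ends of the record on their means.\\
\indent -- Lemma~\ref{l:diag} reduces moment bounds to the case of white noise.

\subsection{Notation}

Since $\B$ is invariant under invertible linear maps, we work with $z_n=S^{-1/2}x(n)$. Let $Z$ be the $N\times p$ matrix with rows $z_n^T$. Its covariance $\Gamma$ acts on a matrix $V$ with rows $V_n^T$ by $(\Gamma V)_n=\sum_mR(n-m)V_m$. Assumption~\ref{as} gives $K^{-1}I\preceq\Gamma\preceq KI$. Put
\[
\Delta=Z^TZ/N-I,\quad G=(I+\Delta)^{-1},\quad d_n=z_n^TGz_n,\quad D=\diag(d_n-p).
\]
Because $\sum_nd_n=Np$,
\begin{equation}\label{eq:T}
T:=\tr D^2=N(\B-p^2).
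\end{equation}
The component of $|z|^4$ in the fourth Wiener chaos is
\[
\psi(z)=|z|^4-2(p+2)|z|^2+p(p+2),
\]
and we set $\Psi=\sum_n\psi(z_n)$. Let $\alpha_N=N^{-2}\sum_{i,j=1}^N\alpha(i-j)$, and define $\beta_N$ likewise. Then $m_N=p(p+2)-2\alpha_N-2\beta_N$, and Wick's formula gives
\begin{equation}\label{eq:wick}
\E\tr\Delta^2=\alpha_N,\qquad \E(\tr\Delta)^2=2\beta_N,\qquad \Var\Psi=N^2v_N .
\end{equation}
For the last identity, 8 of the 24 pairings between $\psi(z_i)$ and $\psi(z_j)$ give $(\tr RR^T)^2$, and the other 16 give $\tr((RR^T)^2)$.

Until the end of Section~\ref{s:law}, the hypotheses of Theorem~\ref{th:high} are in force, $N$ is large, and $\theta=\sqrt{p/N}$. Positive constants $c,C$ depend only on $K$ and $\varepsilon$. We write $X\prec b$ if, for every $q<\infty$, $\|X\|_{L^q}\le C_qb$ for $N\ge N_q$, where $C_q,N_q$ depend only on $q,K,\varepsilon$. Such bounds can be added and multiplied, by the Minkowski and H\"older inequalities. Finally, $\mathring X=X-\E X$, and $\partial$ is the derivative with respect to $Z$ in a direction $V$.

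\subsection{Lemmas}

\begin{lemma}\label{l:spec}
Let $Z$ be any centered Gaussian $N\times p$ matrix whose covariance lies between $K^{-1}I$ and $KI$. Then $\|\mathring\Delta\|\prec\theta$, $\|Z\|\prec\sqrt N$ and $\|G\|\prec1$.
\end{lemma}
The proof is a standard net argument, given in Appendix~\ref{a:spec} together with the justification of the differentiations below. For our process, $\E\Delta=0$.

Put $a_{n,k}=z_n^T\Delta^kz_n$ and $r_{n,k}=z_n^T\Delta^kGz_n$, so that
\begin{equation}\label{eq:exp}
d_n=\sum_{j<k}(-1)^ja_{n,j}+(-1)^kr_{n,k}.
\end{equation}

\begin{lemma}\label{l:fluct}
For $0\le k\le5$, $\mathring a_{n,k}\prec\sqrt p\,\theta^k$ and $\mathring r_{n,k}\prec\sqrt p\,\theta^k$.
\end{lemma}
\begin{proof}
Let $M$ be $\Delta^k$ or $\Delta^kG$. We have $\|\partial\Delta\|_F\le2\|Z\|\|V\|_F/N$ and $\partial G=-G(\partial\Delta)G$. Lemma~\ref{l:spec} therefore gives
\begin{equation}\label{eq:M}
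\|M\|\prec\theta^k,\qquad \sup_{\|V\|_F=1}\|\partial M\|_F\prec\theta^{k-1}/\sqrt N .
\end{equation}
Moreover,
\begin{equation}\label{eq:dq}
\partial(z_n^TMz_n)=z_n^T\big(2MV_n+(\partial M)z_n\big).
\end{equation}
Since $|z_n|\prec\sqrt p$, the gradient has norm $\prec\sqrt p\,\theta^k+p\theta^{k-1}/\sqrt N=2\sqrt p\,\theta^k$. The Poincar\'e inequality (G2) concludes.
\end{proof}

For white noise, $\E d_n=p$ by symmetry. The rows of a colored sample are not exchangeable, so this identity needs a substitute.

\begin{lemma}\label{l:edge}
Let $e_n=\E d_n-p$. Then $\sum_ne_n^2\le Cp^3/N$.
\end{lemma}
\begin{proof}
We have $\sum_ne_n=0$ and $e_n=-\E a_{n,1}+\E r_{n,2}$. It thus suffices to show that each of the vectors $(\E a_{n,1})_n$ and $u=(\E r_{n,2})_n$ is within Euclidean distance $Cp\theta$ of a constant vector.

By Wick's formula, $\E a_{n,1}=N^{-1}\sum_{m=1}^N\alpha(n-m)$. A lag $\tau$ is missing from this sum for at most $|\tau|$ values of $n$, and $|\alpha(\tau)|\le2p^2\|R(\tau)\|^2$. Hence
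\[
\sum_n\Big|\E a_{n,1}-\frac1N\sum_{\tau\in\mathbb Z}\alpha(\tau)\Big|\le\frac{2Kp^2}N\le2Kp\theta .
\]

To treat $u$, let $\sigma$ be any cyclic shift of the $N$ rows, and let $\Gamma'$ be the covariance of $\sigma Z$. The shifted sample consists of two stretches of consecutive observations. By stationarity, $\Gamma$ and $\Gamma'$ agree within each stretch. Between the stretches, each of the two matrices contains the block $R(\tau)$ at most $|\tau|$ times. So $\|\Gamma'-\Gamma\|_F\le2\sqrt{Kp}$. The matrix $J=\Gamma'^{1/2}-\Gamma^{1/2}$ solves $\Gamma'^{1/2}J+J\Gamma^{1/2}=\Gamma'-\Gamma$, whence $\|J\|_F\le K\sqrt p$.

Let $g$ be standard Gaussian, $V=Jg$, and $Z_t=\Gamma^{1/2}g+tV$ for $0\le t\le1$. Then $\|V\|_F\prec\sqrt p$. The covariance of $Z_t$ is
\[
\big((1-t)\Gamma^{1/2}+t\Gamma'^{1/2}\big)^2=(1-t)\Gamma+t\Gamma'-t(1-t)J^2 .
\]
The left side lies between $K^{-1}I$ and $KI$. The right side shows that each row of $Z_t$ has mean square norm at most $p$, and that $\|\E\Delta(Z_t)\|\le\E\|V\|_F^2/N\le C\theta^2$. By Lemma~\ref{l:spec}, (\ref{eq:M}) holds at $Z_t$, uniformly in $t$.

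The function $t\mapsto d_n(Z_t)$ is rational and bounded, so by (\ref{eq:exp}) $r_{n,2}$ is smooth along the segment. Also $\E r_{n,2}(Z_0)=u_n$ and $\E r_{n,2}(Z_1)=(\sigma u)_n$. Integrate (\ref{eq:dq}) with $M=\Delta^2G$, apply the Cauchy--Schwarz inequality for each $n$, and sum:
\[
|\sigma u-u|^2\le p\int_0^1\E\big(2\|M\|\|V\|_F+\|Z_t\|\|\partial M\|_F\big)^2dt\le Cp^2\theta^2 .
\]
The average of $\sigma u$ over the $N$ shifts is a constant vector, which ends the proof.
\end{proof}

Lemmas~\ref{l:fluct} and \ref{l:edge} imply
\begin{equation}\label{eq:D}
d_n-p\prec\sqrt p+|e_n|,\qquad \|D\|_F\prec\sqrt{Np},\qquad \|DZ\|_F\prec p\sqrt N .
\end{equation}

\subsection{Diagrams}

Consider a product of entries of $Z$, called \emph{legs}. Suppose that each coordinate index occurs in exactly two legs and is summed from $1$ to $p$, and that each time index, called a \emph{vertex}, is summed from $1$ to $N$. By Wick's formula the expectation is a sum over the pairings of the legs, called \emph{diagrams}. The pairs of a diagram are the edges of a graph on the vertices; let $\nu$ be its number of components. Following pairs and shared coordinate indices alternately splits the legs into closed \emph{loops}; let $\lambda$ be their number.

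Centering a factor deletes the diagrams in which its legs are paired among themselves. This applies to $\Delta$, the centered version of $N^{-1}\sum_iz_iz_i^T$, and it can be iterated. Likewise, replacing $|z|^2z$ by $\nabla\psi(z)/4=(|z|^2-p-2)z$ deletes the diagrams that pair two of these three legs. Neither operation creates negative terms.

A \emph{diagram sum} is a finite sum of diagrams, each multiplied by a positive constant and an integer power of $N$, where the list does not depend on $N$, $p$ or $R$. A diagram multiplied by $N^j$ is said to have \emph{order} $p^\lambda N^{\nu+j}$.

\begin{lemma}\label{l:diag}
Each term of a diagram sum $X$ is at most $C$ times its order in absolute value. Suppose that, for white noise, $X=O(N^t)$ when $p=1$ and $X=O(N^u)$ when $p=\lfloor N/2\rfloor$. Then each order $p^\lambda N^h$ satisfies $h\le t$ and $\lambda+h\le u$. Consequently, under Assumption~\ref{as},
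\[
|X|\le Cp^{\lfloor u\rfloor}(N/p)^{\lfloor t\rfloor}.
\]
\end{lemma}
\begin{proof}
Each loop contributes the trace of a product of matrices $R(\cdot)$, which is at most $p$ times the product of their norms. Keep the norms along a spanning forest of the graph and bound the others by $1$. The sum over time indices is then at most $CN^\nu$. This proves the first claim.

For white noise a diagram equals $p^\lambda N^\nu$ exactly. All terms of $X$ are then positive, so each obeys the two bounds assumed for $X$. Finally, $p^\lambda N^h=p^{\lambda+h}(N/p)^h$, with integer exponents.
\end{proof}

\section{Mean of $\B$}\label{s:mean}

\begin{proposition}\label{p:mean}
$|\E\B-m_N|\le Cp^3/N^2$.
\end{proposition}
\begin{proof}
Let $X_{jk}=N^{-1}\sum_n\Cov(a_{n,j},a_{n,k})$. By (\ref{eq:T}), (\ref{eq:exp}) and Lemma~\ref{l:fluct}, for $L\le4$,
\begin{equation}\label{eq:meanexp}
\E\B=p^2+\frac1N\sum_ne_n^2+\sum_{j+k\le L}(-1)^{j+k}X_{jk}+O(p\theta^{L+1}).
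\end{equation}
Take $L=3$. The remainder is $O(p^3/N^2)$, and so is the term in $e_n$, by Lemma~\ref{l:edge}.

Each $X_{jk}$ is a diagram sum. Its vertices are the \emph{root} $n$ and one vertex for each of the $j+k$ factors $\Delta$. The latter vertices are never isolated, since $\Delta$ is centered. The terms have order $p^\lambda N^{-b}$, where $b=j+k+1-\nu$. Lemma~\ref{l:fluct} gives $X_{jk}=O(p)$, so Lemma~\ref{l:diag} gives
\begin{equation}\label{eq:loops}
\lambda\le b+1 .
\end{equation}
Terms with $b\ge2$ are thus $O(p^3/N^2)$. The terms with $b\le1$ are all those with $j+k\le1$, and those with $j+k=2$ in which the root is isolated.

We use the identity $\Cov(|w|^2,\varphi(w))=s\,\E\varphi(w)$, valid for a standard Gaussian $w$ and a homogeneous polynomial $\varphi$ of degree $s$. It gives $X_{00}=2p$. With $R=R(i-n)$, we have $\E\{z_iz_i^T-I\mid z_n\}=R(z_nz_n^T-I)R^T$, and
\[
\Cov\big(|w|^2,(w^TRw)^2-w^TRR^Tw\big)=4(\alpha+\beta)-2\beta .
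\]
Hence $X_{01}=X_{10}=4\alpha_N+2\beta_N$.

Keeping only the diagrams with an isolated root amounts to replacing $z_n$ by a vector $w$ independent of $\Delta$. By (\ref{eq:wick}), these diagrams contribute $2\alpha_N$ to each of $X_{02}$ and $X_{20}$, and $\E(w^T\Delta w)^2=2\alpha_N+2\beta_N$ to $X_{11}$. The terms with $b\le1$ therefore add up to
\[
2p-2(4\alpha_N+2\beta_N)+6\alpha_N+2\beta_N=m_N-p^2 .
\]
\end{proof}

\section{Variance of $\B$}\label{s:var}

Let $Y=ZG$, with rows $y_n^T$. Let $\Pi=ZGZ^T/N$ be the projector onto the columns of $Z$, and $Q=I-\Pi$. Differentiation gives
\begin{gather*}
\partial\Pi=(QVY^T+YV^TQ)/N,\qquad \partial d_n=2y_n^T(QV)_n,\\
\partial Y=QVG-YV^TY/N .
\end{gather*}
Hence $\nabla T=4QDY$, and
\begin{equation}\label{eq:hess}
\begin{split}
\tfrac14\nabla^2T[V]={}&-\frac1N\big(QVY^TDY+YV^TQDY+QDYV^TY\big)\\
&+QDQVG+Q(\partial D)Y .
\end{split}
\end{equation}
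By Lemma~\ref{l:spec} and (\ref{eq:D}),
\begin{equation}\label{eq:grad}
\|Y\|\prec\sqrt N,\qquad\|DY\|_F\prec p\sqrt N,\qquad\|\nabla T\|_F\prec p\sqrt N .
\end{equation}

\subsection{Closed form}

\begin{proposition}\label{p:var}
We have $\|\nabla T-\nabla\Psi\|_F\prec p^{3/2}$ and $|\Var\B-v_N|\le Cp^3/N^2$.
\end{proposition}
\begin{proof}
Write $D=D_0-D_1+D_2$, where $D_k=\diag(\mathring a_{n,k})$ for $k=0,1$ and $D_2=\diag(e_n+\mathring r_{n,2})$. Lemmas~\ref{l:fluct} and \ref{l:edge} give $\|D_kZ\|_F\prec p\sqrt N\theta^k$ for $k=0,1,2$. Since $\|G-I+\Delta\|\prec\theta^2$,
\[
\tfrac14\nabla T=\Big(I-\frac{Z(I-\Delta)Z^T}N\Big)(D_0-D_1)Z(I-\Delta)+\mathcal E,
\qquad\|\mathcal E\|_F\prec p\sqrt N\theta^2 .
\]
Expand the product into twelve terms. Ten contain $\Delta$ or $D_1$, and have norm $\prec p\sqrt N\theta=p^{3/2}$. The other two are $D_0Z-ZW$, where $W=Z^TD_0Z/N$. As $\E W=2I$ and $\nabla\Psi=4(D_0-2I)Z$, they equal $\frac14\nabla\Psi-Z\mathring W$.

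The quantity $\E\|\mathring W\|_F^2$ is a diagram sum. For white noise it is at most $N^{-1}\E\{(|z_1|^2-p)^2|z_1|^4\}\le Cp^3/N$. By Lemma~\ref{l:diag} this bound holds in general, so (G1) gives $\|Z\mathring W\|_F\prec p^{3/2}$. Thus
\[
\tfrac14(\nabla T-\nabla\Psi)=\sum_{i=1}^{11}\pm P_i+\mathcal E,\qquad\|P_i\|_F\prec p^{3/2},
\]
where, up to a power of $N$, each $P_i$ is a product of factors $Z,Z^T,\Delta,D_0,D_1,\mathring W$. This proves the first claim, and (G2) gives $\Var(T-\Psi)\le Cp^3$.

By (G3), $\Cov(T-\Psi,\Psi)=\frac14\E\langle\nabla T-\nabla\Psi,\Gamma\nabla\Psi\rangle$. Since $\|\nabla\Psi\|_F\prec p\sqrt N$, the contribution of $\mathcal E$ is $O(p^3)$. Each $\E\langle P_i,\Gamma\nabla\Psi\rangle$ is a diagram sum, in which $\Gamma$ counts as two extra legs that are always paired together. By the Cauchy--Schwarz inequality it is $O(p^{5/2}N^{1/2})$, in particular for white noise. Lemma~\ref{l:diag}, with $t=1/2$ and $u=3$, improves this to $O(p^3)$. Hence $\Var T=\Var\Psi+O(p^3)$, and (\ref{eq:T}), (\ref{eq:wick}) conclude.
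\end{proof}

\subsection{Lower bound}

When $p$ is proportional to $N$, the error in Proposition~\ref{p:var} has the same order as $v_N$. A separate lower bound is needed.

\begin{lemma}\label{l:hess}
The Hilbert--Schmidt norm of $\nabla^2T$ is $\prec p\sqrt N$. Moreover, there is a random $\kappa\prec1$ such that, for all $V$,
\[
\|\nabla^2T[V]\|_F\le\kappa\big(p\|V\|_F+\|DV\|_F\big).
\]
\end{lemma}
\begin{proof}
The maps $V\mapsto AVB$ and $V\mapsto AV^TB$ have Hilbert--Schmidt norm $\|A\|_F\|B\|_F$. By (\ref{eq:D}) and (\ref{eq:grad}), this is $\prec p\sqrt N$ for the first four terms of (\ref{eq:hess}). For the fifth term the norm is at most $2(\sum_n|y_n|^4)^{1/2}\prec p\sqrt N$.

For the second claim, each of the first three terms is at most $\|V\|_F$ times $\|Y\|\|DY\|_F/N\prec p$. The fourth is at most $\|G\|\|DQV\|_F$. Since $|y_n|^2\le\|G\|d_n$, the fifth is at most $2\|G\|\|(D+pI)QV\|_F$. Finally,
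\[
\|DQV\|_F\le\|DV\|_F+\|D\Pi\|\|V\|_F,\qquad\|D\Pi\|\le\|DY\|_F\|Z\|/N\prec p .
\]
\end{proof}

\begin{proposition}\label{p:low}
$cNp^2\le\Var T\le CNp^2$.
\end{proposition}
\begin{proof}
The upper bound follows from (\ref{eq:grad}) and (G2). Let $t_k$ be the variance of the $k$-th chaos component of $T$. By (G3), (\ref{eq:grad}) and Lemma~\ref{l:hess}, $\sum k^2t_k\le CNp^2$ and $\sum kt_k\ge K^{-1}\E\|\nabla T\|_F^2$. As $\Var T\ge(\sum kt_k)^2/\sum k^2t_k$, it suffices to prove $\E\|\nabla T\|_F^2\ge cNp^2$.

From $YY^T\succeq N^2\|Z\|^{-2}\Pi$ and $\Pi^2=\Pi$ we get
\begin{equation}\label{eq:dir}
\|\nabla T\|_F^2\ge\frac{16N^2}{\|Z\|^2}\|QD\Pi\|_F^2=\frac{8N^2}{\|Z\|^2}\sum_{m\ne n}\Pi_{mn}^2(d_m-d_n)^2 .
\end{equation}
Fix $m\ne n$. Let $A=\sum_{k\ne m,n}z_kz_k^T$, let $q$ be the $2\times2$ matrix $(z_i^TA^{-1}z_j)_{i,j\in\{m,n\}}$, and let $\delta=\det(I+q)$. Lemma~\ref{l:spec}, applied to $N-2$ rows with $\varepsilon/2$, gives $\delta\prec1$. By Woodbury's identity, the block of $\Pi$ indexed by $\{m,n\}$ is $I-(I+q)^{-1}$. Therefore
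\[
\Pi_{mn}(d_m-d_n)=NP/\delta^2,\qquad P=q_{mn}(q_{mm}-q_{nn}).
\]

Given the other rows, $(z_m,z_n)$ is Gaussian with covariance $\succeq K^{-1}I$. We may thus write it as $w+K^{-1/2}(\xi,\zeta)$, where $(\xi,\zeta)$ is standard Gaussian and independent of $w$ and of the other rows. Condition on $w$ and those rows. In an eigenbasis of $A^{-1}$, with eigenvalues $s_i\ge\|Z\|^{-2}$, the part of $P$ of degree four is
\[
K^{-2}\sum_{i,j}s_is_j\,\xi_i\zeta_i(\xi_j^2-\zeta_j^2).
\]
The $2p^2$ monomials here are distinct. Their coefficients are also the top coefficients of the Hermite expansion of $P$, and products of monic Hermite polynomials have norm at least $1$. So the conditional $L^2$ norm of $P$ is at least $K^{-2}\sum_is_i^2$. By (G1) and Jensen's inequality, $\E|P|\ge cp\,\E\|Z\|^{-4}\ge cp/N^2$. Consequently
\[
\E\frac{P^2}{\|Z\|^2\delta^4}\ge\frac{(\E|P|)^2}{\E\{\|Z\|^2\delta^4\}}\ge\frac{cp^2}{N^5}.
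\]
Each of the $N(N-1)$ pairs thus contributes at least $cp^2/N$ to the expectation of (\ref{eq:dir}).
\end{proof}

\section{Distribution of $\B$: proof of Theorem~\ref{th:high}}\label{s:law}

Part (ii) and the variance bounds in (i) are Propositions~\ref{p:mean}, \ref{p:var} and \ref{p:low}.

Let $Z'=tZ+\sqrt{1-t^2}\,\tilde Z$, where $\tilde Z$ is an independent copy of $Z$, and let $V=\Gamma\nabla T(Z')$. By (G4) and Proposition~\ref{p:low},
\[
d_{TV}\bigg(\frac{\mathring T}{(\Var T)^{1/2}}\bigg)\le\frac C{Np^2}\sup_{0\le t\le1}\Big(\E\|\nabla^2T(Z)[V]\|_F^2\Big)^{1/2}.
\]
Since $Z'$ has the law of $Z$, (\ref{eq:grad}) gives $\|V\|_F\prec p\sqrt N$. By Lemma~\ref{l:hess}, part (i) follows once we show that $\|DV\|_F\prec p^2\sqrt N$.

Split $V=V'+V''$ with $V'=\Gamma\nabla\Psi(Z')$. Row $n$ of $V'$ is $\sum_mR(n-m)\nabla\psi(z'_m)$, whose norm is $\prec p$ by Assumption~\ref{as}. By (\ref{eq:D}) and Lemma~\ref{l:edge},
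\[
\|DV'\|_F^2\prec p^2\sum_n(p+e_n^2)\le CNp^3 .
\]
Proposition~\ref{p:var} gives $\|V''\|_F\prec p^{3/2}$, so $\|DV''\|_F\le\|D\|_F\|V''\|_F\prec p^2\sqrt N$. This proves (i).

By (i), the law of $(\B-m_N)/\sqrt{v_N}$ is within $C/\sqrt N$ of $\Nor(a,s^2)$, where $a=(\E\B-m_N)/\sqrt{v_N}$ and $s^2=\Var\B/v_N$. That law is within $|a|+2|s^2-1|$ of $\Nor(0,1)$. Since $v_N\ge8p^2/N$, part (ii) gives
\[
|a|\le Cp^2N^{-3/2},\qquad|s^2-1|\le Cp/N\le C\big(N^{-1/2}+p^2N^{-3/2}\big).
\]
This proves (iii). \hfill$\Box$

\section{Fixed dimension and long memory: proof of Theorem~\ref{th:fixed}}\label{s:fixed}

In this section all constants, including those in $\prec$, may depend on $p$ and on the process. Put
\[
\eta=\sqrt{\beta_N},\qquad U=(\tr\Delta)^2+2\tr\Delta^2,\qquad\Omega=\{\|\Delta\|\le1/2\}.
\]
By (\ref{eq:wick}), $\E U=p(p+2)-m_N\ge2\eta^2$, and the mean ergodic theorem gives $\eta\to0$. Let $M_4$ be the fourth chaos component of $N^{-1}\sum_n|z_n|^2z_nz_n^T$.

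\begin{lemma}\label{l:fixed}
We have $\|\Delta\|\prec\eta$, $\|M_4\|\prec\sqrt{v_N}$, and
\begin{equation}\label{eq:fixed}
\B=p(p+2)+\Psi/N-U-2\tr(\Delta M_4)+\mathcal R,\qquad\mathcal R\,1_\Omega\prec\eta^3 .
\end{equation}
\end{lemma}
\begin{proof}
If $\varphi$ belongs to the $k$-th chaos on $\RR^p$, Wick's formula gives $|\E\varphi(z_i)\varphi(z_j)|\le C\|R(i-j)\|^k$. With (G1), this proves the first two bounds. It also shows that the sample fourth moments differ from their means by $\prec\eta$.

On $\Omega$, $G=I-\Delta+\Delta^2+O(\|\Delta\|^3)$. Up to an error $\prec\eta^3$, $\B$ is then the sample average of
\[
|z_n|^4-2|z_n|^2z_n^T\Delta z_n+\big[(z_n^T\Delta z_n)^2+2|z_n|^2z_n^T\Delta^2z_n\big].
\]
The first term averages to $\Psi/N+p(p+2)+2(p+2)\tr\Delta$. For the second, use the chaos decomposition
\[
\frac1N\sum_n|z_n|^2z_nz_n^T=(p+2)I+(p+4)\Delta+(\tr\Delta)I+M_4 .
\]
In the bracket, replace the sample fourth moments by their means. This costs $\prec\eta^3$ and gives $(\tr\Delta)^2+(2p+6)\tr\Delta^2$. Adding the three contributions yields (\ref{eq:fixed}).
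\end{proof}

\textbf{Necessity.} Let $P=\Psi/N-U$. Then $\|P\|_{L^2}\ge\E U\ge2\eta^2$, while $\|U\|_{L^2}\le C\eta^2$. Hence $\sqrt{v_N}=\|\Psi/N\|_{L^2}\le C\|P\|_{L^2}$. Since $\eta\to0$ and $\PP(\Omega)\to1$, (\ref{eq:fixed}) gives
\[
\B-p(p+2)=P+o_{\PP}(\|P\|_{L^2}).
\]
By (G1), $|P|\ge\|P\|_{L^2}/2$ with probability at least $c$. So if $\sqrt N(\B-p(p+2))$ is bounded in probability, then $Nv_N$ is bounded. As $\gamma(\tau)\ge\|R(\tau)\|^4$, monotone convergence gives (\ref{eq:l4}).

\smallskip
\textbf{Moments.} Assume (\ref{eq:l4}) from now on. Then $Nv_N\to\sigma^2:=8\sum_\tau\gamma(\tau)\in(0,\infty)$. For every $j$,
\[
\ell_N\le2j+\Big(2N\sum_{|\tau|\ge j}\|R(\tau)\|^4\Big)^{1/2},
\]
so $\ell_N=o(\sqrt N)$. Also $1/N\le\eta^2\le p\ell_N/N$. Thus $\PP(\Omega^c)$ decays faster than any power of $N$. Since $\B\le Np$, we get $\mathcal R\prec\eta^3$ without the indicator. Distinct chaoses are orthogonal, so $\E\tr(\Delta M_4)=0$. Now (\ref{eq:fixed}) gives $\E\B=m_N+O(\eta^3)$ and
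\begin{equation}\label{eq:red}
\B-m_N-\Psi/N\prec\ell_N/N .
\end{equation}
The variance estimate follows from (\ref{eq:red}) and (\ref{eq:wick}).

\smallskip
\textbf{Normal approximation.} The asymptotic normality of $\Psi$ is a case of the Breuer--Major theorem \cite{BM,Arc}; we need a rate. Let $f$ be the kernel of $\Psi$, as in (G5), and let $A_r$ be the $N\times N$ matrix with entries $\|R(i-j)\|^r$. Expanding each of the four copies of $f$ as a sum over time gives
\[
\|f\otimes_rf\|^2\le C\tr(A_rA_{4-r}A_rA_{4-r})\le C\|A_rA_{4-r}\|_F^2,\qquad r=1,2,3 .
\]
We have $\|A_1\|_F^2\le N\ell_N$ and $\|A_3\|^2\le(\sum_{|\tau|<N}\|R(\tau)\|^3)^2\le C\ell_N$. Likewise $\|A_2\|_F^2\le CN$ and $\|A_2\|\le\ell_N$. So $\|f\otimes_rf\|\le C\sqrt N\ell_N$. By (G5) and (\ref{eq:red}), the bound on $d_W$ follows. Since $m_N-p(p+2)=O(\ell_N/N)=o(N^{-1/2})$, so does the convergence to $\Nor(0,\sigma^2)$.

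\smallskip
\textbf{Estimated covariances.} Let $\tilde R(\tau)=S^{-1/2}\hat S(\tau)S^{-1/2}$ for $0\le\tau<N$, and $\tilde R(\tau)=0$ for $\tau\ge N$. Its mean is $(1-\tau/N)_+R(\tau)$. By Wick's formula and the Cauchy--Schwarz inequality, each entry has variance at most $2\ell_N/N$. Hence, by (G1),
\[
\E\sum_\tau\|\tilde R(\tau)-\E\tilde R(\tau)\|^4\le\frac{C\ell_N^2}N\to0,\qquad
\E\sum_\tau\|\tilde R(\tau)\|^2\le C\ell_N .
\]
So $\tilde R\to R$ in the space of fourth-power summable sequences, in probability. The estimates $\hat m_N,\hat v_N$ use $J\tilde R(\tau)J^T$, where $J=\hat S^{-1/2}S^{1/2}\to I$ in probability. Therefore $N\hat v_N\to\sigma^2$ in probability, and $\hat m_N-p(p+2)=O_{\PP}(\ell_N/N)$. Slutsky's lemma concludes. \hfill$\Box$

\section{Particular cases and sharpness}\label{s:cases}

\subsection{The scalar case $(p=1)$}

Here $\alpha+\beta=3R^2$ and $\gamma=3R^4$, so (\ref{eq:m}) and (\ref{eq:v}) are the scalar formulas of \cite{EMC}. This case already shows that the rate $N^{-1/2}$ is optimal.

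\begin{proposition}
For $p=1$ and white noise, the distances in Theorem~\ref{th:high}(i) and (iii) are at least $c/\sqrt N$ for large $N$.
\end{proposition}
\begin{proof}
Let $\xi=\sqrt N\Delta$ and $\zeta=\Psi/\sqrt{24N}$. By (\ref{eq:fixed}), up to $O(1/N)$ in $L^2$,
\[
\frac{\hat B_1-m_N}{\sqrt{v_N}}=\zeta-\frac1{\sqrt N}\Big[\frac{3(\xi^2-2)}{\sqrt{24}}+2\xi\zeta\Big].
\]
By Theorem~\ref{th:high}(ii), the same holds with the exact mean and variance. The pair $(\xi,\zeta)$ has bounded moments and tends to independent normal variables of variances $2$ and $1$. So the product of the bracket and $\cos\zeta$ has mean $o(1)$, and the expected sine of the left side is $\E\sin\zeta+o(N^{-1/2})$. Expanding the characteristic function of the i.i.d.\ sum $\zeta$ gives
\[
\sqrt N\,\E\sin\zeta\to-\frac{e^{-1/2}\,\E\psi(z_1)^3}{6\cdot24^{3/2}},\qquad\E\psi(z_1)^3=1728 .
\]
The sine is bounded and has mean zero under $\Nor(0,1)$, which proves the claim.
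\end{proof}

\subsection{The bivariate case $(p=2)$}

Take $S=I$ and $R(\tau)=\big(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\big)$. Then
\begin{align*}
\alpha+\beta&=3a^2+3d^2+2ad+(b+c)^2,\\
\gamma&=3(a^2+b^2+c^2+d^2)^2-4(ad-bc)^2 .
\end{align*}
At $S=I$, the corresponding polynomials printed in the arXiv version of \cite{EMC} are $Q_1=\alpha+\beta+3(a-d)^2$ and $Q_2=\gamma-6(a-d)^2(b^2+c^2)$. They agree with ours when $a=d$, as in the time embedding of a scalar process. Otherwise the extra terms must be removed. As a check, they are not invariant under rotations of the data, whereas $\hat B_2$ is.

\subsection{Independent channels with a common spectrum}

Let $R(\tau)=\rho(\tau)I$, where $\rho$ is a fixed scalar correlation function that satisfies Assumption~\ref{as} and is not white. Let $\mu_k$ be the average over $[0,2\pi]$ of $(\sum_\tau\rho(\tau)e^{-i\tau\omega})^k$. As $\mu_1=1$ and the spectrum is positive and non-constant, the Cauchy--Schwarz inequality gives $\mu_3>\mu_2^2$.

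\begin{proposition}\label{p:sharp}
If $p\to\infty$ and $p/N\to0$, then
\begin{equation}\label{eq:sharp}
\E\B-m_N\ge\big(4(\mu_3-\mu_2^2)+o(1)\big)\,p^3/N^2 .
\end{equation}
If also $p/\sqrt N\to\infty$, the distance in Theorem~\ref{th:high}(iii) is eventually at least $c\min(1,p^2N^{-3/2})$, with $c>0$ depending on $\rho$. Among sequences $p=o(N)$, $(\B-m_N)/\sqrt{v_N}$ tends in law to $\Nor(0,1)$ if and only if $p=o(N^{3/4})$.
\end{proposition}
\begin{proof}
Use (\ref{eq:meanexp}) with $L=4$, and drop the nonnegative term in $e_n$. The diagrams with $b\le1$ give $m_N-p^2$. By (\ref{eq:loops}), all others are $o(p^3/N^2)$, except those with $b=2$ and $\lambda=3$.

In the graph of a diagram, the root has degree four and the other vertices have degree two. The graph is therefore a union of cycles that can meet only at the root, and a cycle of length $s$ contributes $s-1$ to $b$. Apart from self-pairings at the root, $b=2$ means either one triangle or two double edges. With $\lambda=3$, the term is then $(\mu_3+o(1))p^3/N^2$ or $(\mu_2^2+o(1))p^3/N^2$, respectively. The total coefficient of $p^3/N^2$ is thus $c_1\mu_3+c_2\mu_2^2$, with integers $c_1,c_2$ independent of $\rho$.

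For white noise, $e_n=0$ and $d_n/N$ has the law $\mathrm{Beta}(\frac p2,\frac{N-p}2)$. Then $\E\B=p(p+2)N/(N+2)=m_N+O(p^2/N^2)$. Hence $c_1+c_2=0$.

It remains to count the triangles. Only the root may be isolated, so $j+k$ is $2$ or $3$.

If $j+k=2$, there are four inner products. Three loops require that two of them be paired with themselves, and that the other two, one from each side of the covariance, form a loop. Call the vertices $n,i,i'$.
\begin{itemize}
\item In $X_{02}$ the two sides are $|z_n|^2$ and $(z_n^Tz_i)(z_i^Tz_{i'})(z_{i'}^Tz_n)$. A triangle arises when $|z_n|^2$ is joined to the first or third inner product, in either of two orientations. This gives 4 diagrams, and $X_{20}$ gives 4 more.
\item In $X_{11}$ the two sides are $(z_n^Tz_i)^2$ and $(z_n^Tz_{i'})^2$. For each of the four choices of inner products, only the orientation pairing $i$ with $i'$ makes a triangle. This gives 4 diagrams.
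\end{itemize}

If $j+k=3$, a triangle means that the root is isolated. For each of the four pairs $(j,k)$, these diagrams sum to $2\E\tr\Delta^3+\Cov(\tr\Delta^j,\tr\Delta^k)$. Three loops now require each of the three inner products to be paired with itself. There is one such diagram in $\E\tr\Delta^3$, and none in the covariance. With the sign $(-1)^{j+k}$, we find $c_1=12-8=4$. This proves (\ref{eq:sharp}).

Let $\Phi$ be the normal distribution function. By Theorem~\ref{th:high}(i) and (\ref{eq:sharp}),
\[
\PP(\B\le m_N)\le\Phi(-cp^2N^{-3/2})+C/\sqrt N .
\]
Comparison with $\Phi(0)=1/2$ gives the lower bound on the distance and, along subsequences, the necessity of $p=o(N^{3/4})$. Sufficiency is Theorem~\ref{th:high}(iii).
\end{proof}

\section{Concluding remarks}

For short-memory Gaussian processes, Mardia's kurtosis is normal up to an error $O(N^{-1/2})$, even when $p$ is a fixed fraction of $N$. What fails at $p\asymp N^{3/4}$ is the closed-form centering. Beyond that dimension, Theorem~\ref{th:high}(i) still calibrates the test from the exact mean and variance. In fixed dimension, summability of $\|R(\tau)\|^4$ is the exact condition for $\sqrt N$-convergence to $p(p+2)$.

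We have justified estimated covariances in fixed dimension only. When $p$ grows, estimating $m_N$ to the required accuracy $o(p/\sqrt N)$ is a separate problem, not treated here.

\begin{thebibliography}{99}
\bibitem{Mardia} K.~V. Mardia, Measures of multivariate skewness and kurtosis with applications, Biometrika 57 (1970) 519--530.
\bibitem{EH} B.~Ebner, N.~Henze, Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics, arXiv:2004.07332.
\bibitem{Lom} Z.~A. Lomnicki, Tests for departure from normality in the case of linear stochastic processes, Metrika 4 (1961) 37--62.
\bibitem{Gas} T.~Gasser, Goodness-of-fit tests for correlated data, Biometrika 62 (1975) 563--570.
\bibitem{LV} I.~N. Lobato, C.~Velasco, A simple test of normality for time series, Econometric Theory 20 (2004) 671--689.
\bibitem{BG} J.~Beran, S.~Ghosh, Slowly decaying correlations, testing normality, nuisance parameters, J. Amer. Statist. Assoc. 86 (1991) 785--791.
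\bibitem{Bou} M.~Boutahar, Behaviour of skewness, kurtosis and normality tests in long memory data, Stat. Methods Appl. 19 (2010) 193--215.
\bibitem{CG} W.~Chen, M.~G. Genton, Are you all normal? It depends!, arXiv:2008.10957.
\bibitem{EMC} S.~ElBouch, O.~Michel, P.~Comon, A normality test for multivariate dependent samples, arXiv:2109.08427.
\bibitem{EMC2} S.~ElBouch, O.~Michel, P.~Comon, Joint normality test via two-dimensional projection, arXiv:2110.03927.
\bibitem{EMC3} S.~ElBouch, O.~Michel, P.~Comon, Multivariate normality test for colored data, arXiv:2206.06828.
\bibitem{Cha} S.~Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, Probab. Theory Related Fields 143 (2009) 1--40.
\bibitem{NP} I.~Nourdin, G.~Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.
\bibitem{BM} P.~Breuer, P.~Major, Central limit theorems for non-linear functionals of Gaussian fields, J. Multivariate Anal. 13 (1983) 425--441.
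\bibitem{Arc} M.~A. Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, Ann. Probab. 22 (1994) 2242--2274.
\bibitem{Pis} G.~Pisier, Probabilistic methods in the geometry of Banach spaces, in: Lecture Notes in Math. 1206, Springer, 1986, pp.~167--241.
\bibitem{Ver} R.~Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\end{thebibliography}

\section{Appendices}

\subsection{Standard Gaussian facts}\label{a:facts}

Let $g$ be a standard Gaussian vector, and let $F=F(g)$ belong to the relevant Gaussian Sobolev space. No constant below depends on the dimension of $g$. In the text, $Z=\Gamma^{1/2}g$.

\begin{itemize}
\item[(G1)] On polynomials of degree at most $k$, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants depending only on $k$ and the exponents \cite[Ch.~2]{NP}. By the Paley--Zygmund inequality, such polynomials satisfy $\PP(|F|\ge\|F\|_{L^2}/2)\ge c_k>0$.

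\item[(G2)] $\E|F-\E F|^q\le C_q\,\E|\nabla F|^q$ for $1\le q<\infty$ \cite{Pis}. One may take $C_2=1$.

\item[(G3)] If $t_k$ is the variance of the $k$-th chaos component of $F$, then $\E|\nabla F|^2=\sum kt_k$ and $\E\|\nabla^2F\|_F^2=\sum k(k-1)t_k$. If $F'$ lies in the $k$-th chaos, $k\ge1$, then $\Cov(F,F')=k^{-1}\E\langle\nabla F,\nabla F'\rangle$ \cite[Ch.~2]{NP}.

\item[(G4)] Let $g_t=tg+\sqrt{1-t^2}\,\tilde g$, with $\tilde g$ an independent copy of $g$. If $F$ and its first two weak derivatives are in $L^4$, and $\sigma^2=\Var F>0$, then
\[
d_{TV}(\mathring F/\sigma)\le\frac3{\sigma^2}\sup_{0\le t\le1}\big(\E|\nabla^2F(g)\nabla F(g_t)|^2\big)^{1/2}.
\]
Indeed, let $\Theta=\int_0^1\langle\nabla F(g),\E\{\nabla F(g_t)\mid g\}\rangle\,dt$. By \cite[Lemmas 5.1 and 5.3]{Cha}, or \cite[Ch.~5]{NP}, the distance is at most $2\sigma^{-2}(\Var\Theta)^{1/2}$. Now apply (G2) to $\Theta$, using the exchangeability of $(g,g_t)$ and
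\[
\nabla\Theta=\int_0^1\E\big\{\nabla^2F(g)\nabla F(g_t)+t\,\nabla^2F(g_t)\nabla F(g)\mid g\big\}\,dt .
\]

\item[(G5)] Let $F$ lie in the fourth chaos, with symmetric kernel $f$ and variance $\sigma^2>0$. Then $d_W(F/\sigma)\le C\sigma^{-2}\max_{1\le r\le3}\|f\otimes_rf\|$, where $\otimes_r$ contracts $r$ indices \cite[Ch.~5]{NP}.
\end{itemize}

\subsection{Proof of Lemma~\ref{l:spec}, and regularity}\label{a:spec}

For a unit vector $u\in\RR^p$, the covariance of $Zu\in\RR^N$ lies between $K^{-1}I$ and $KI$. Apply Bernstein's inequality to $|Zu|^2$, and take a union bound over a $\frac14$-net of at most $9^p$ points \cite[Chs.~2 and 4]{Ver}. This gives, for $s>0$,
\[
\PP\Big(\|\mathring\Delta\|>C\sqrt{\tfrac{p+s}N}+C\,\tfrac{p+s}N\Big)\le2e^{-s}.
\]
The first two claims follow.

The density of $Zu$ is at most $(K/2\pi)^{N/2}$, so $\PP(|Zu|\le2t\sqrt N)\le(Ct)^N$. For $0<t<1$, take a $t^{1+\varepsilon/2}$-net of at most $(3t^{-1-\varepsilon/2})^p$ points. If $\|G\|\ge t^{-2}$ and $\|Z\|\le t^{-\varepsilon/2}\sqrt N$, then $|Zu|\le2t\sqrt N$ at some point of the net. Since $(1+\varepsilon/2)p\le(1-\varepsilon/2)N$, we get, for every $k$,
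\[
\PP(\|G\|\ge t^{-2})\le(Ct^{\varepsilon/2})^N+C_kt^k .
\]
For $t\le t_0(K,\varepsilon)$ the first term is at most $t^{\varepsilon N/4}$. Hence $\|G\|\prec1$. \hfill$\Box$

\smallskip
The functions $T$ and $r_{n,k}$ are smooth outside the algebraic set $\{\operatorname{rank}Z<p\}$. That set has codimension $N-p+1\ge2$, so almost every line in a given direction misses it. These functions and their derivatives are bounded by polynomials in $\|Z\|$ and $\|G\|$. For large $N$ they therefore belong to the Sobolev spaces required in (G2)--(G4).

\end{document}
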